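\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vskip 4mm\noindent #1\par\nopagebreak}

\begin{document}

\noindent THE SAMPLE SIZE NEEDED TO TEST SUB-INDEPENDENCE
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

Random variables are sub-independent when the distribution of their sum is the
convolution of their marginals. Prevedello and Duffy proposed to test this
property with the discrete convolution statistic, and recommended the test when
the number of variables is large. We determine how many independent observations
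any test needs. For $k\geq2$ jointly observed variables in $\{0,\ldots,r\}$,
error probabilities $1/3$, and a total variation separation $\eps$ below an
absolute constant, the minimax sample size is
\[
\frac{k\sqrt r}{\eps^2}+\frac{(kr)^{2/3}}{\eps^{4/3}}
\]
up to absolute constant factors. The first term is $\sqrt k$ times the cost of
testing goodness-of-fit on the whole range of the sum. The lower bound comes from
exactly sub-independent laws in which a constant fraction of the convolution is
governed by an event of probability of order $1/k$. Such laws also show that the
limiting covariance stated for the original test is incorrect in general. The
bound is attained by a convolution statistic whose weights are smoothed along an
arithmetic progression chosen from the data.

\head{1. INTRODUCTION}

The subject of this paper is the amount of data required to test the null
hypothesis of sub-independence,
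\begin{equation}\label{h0}
\mathbf H_0\colon\ \sum_{i=1}^k X_i\sim x_1\ast\cdots\ast x_k .
\end{equation}
Here $(X_1,\ldots,X_k)$ has an unknown law $P$ on $\{0,\ldots,r\}^k$, $x_i$ is the
probability mass vector (PMV) of $X_i$, and $\ast$ is discrete convolution. We
write $x=x_1\ast\cdots\ast x_k$, $s=kr$, and $z$ for the PMV of $S=\sum_iX_i$.
The error made by adding the variables as if they were independent is
\[
\delta(P)=\TV(x,z)=\frac12\sum_{u=0}^{s}|x(u)-z(u)| .
\]
Let $n^*(k,r,\eps)$ be the least $n$ for which some test, given $n$ independent
vectors with law $P$, rejects with probability at most $1/3$ whenever
$\delta(P)=0$ and at least $2/3$ whenever $\delta(P)\geq\eps$.

Sub-independence goes back to Durairajan (1979). It can replace independence in
arguments that involve only the law of a sum (Ebrahimi et al., 2010; Hamedani,
2013; Schennach, 2019). Prevedello and Duffy (2020, Corollary 3) test \eqref{h0}
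by comparing the convolution of the empirical marginals with the empirical PMV of
$S$. They state a $\chi^2(s)$ limit, with a covariance matrix dominated by the
multinomial one, and point to the small number of parameters as an advantage for
large $k$. Yin (2026) gives an index of sub-independence and studies the
asymptotics of its estimator for $k=2$. We know of no earlier minimax analysis of
the problem.

Two benchmarks are available. Testing goodness-of-fit on $s+1$ cells takes order
$\sqrt s/\eps^2$ observations (Paninski, 2008; Chan et al., 2014), and the
$\chi^2(s)$ limit suggests the same cost for \eqref{h0} when $\eps$ is small. On
the other hand, $k$ observed vectors yield one draw from $x$, by taking a
different coordinate from each. The optimal two-sample tests for unequal sample
sizes (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016), applied on
the effective support of $x$, then use order
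$k^{5/4}\sqrt r/\eps^2+kr^{2/3}/\eps^{4/3}$ vectors, up to powers of
$\log(1/\eps)$. We show that neither benchmark is the answer. For all $k\geq2$,
$r\geq1$ and $0<\eps\leq\eps_0$, where $\eps_0$ is an absolute constant,
\begin{equation}\label{main}
n^*(k,r,\eps)\asymp\frac{k\sqrt r}{\eps^2}+\frac{(kr)^{2/3}}{\eps^{4/3}} .
\end{equation}
Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

To see where the factor $k$ comes from, take $k$ binary variables, half equal to
$0$ and half to $1$, and flip all of them together with probability $1/k$. The sum
never changes. Independent variables with the same marginals would make one flip
on average, so $x$ is far from $z$. A sample of size much smaller than $k$ is
nevertheless unlikely to contain any flip. To obtain \eqref{main}, we place such a
rare event inside laws that satisfy \eqref{h0} exactly, and let it carry an
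arbitrary distribution on $r$ points.

In Section 2 we give a binary example (Proposition \ref{binary}) and use it to
correct the limiting covariance of the convolution statistic
(Proposition \ref{cov}). In Section 3 we embed a two-sample problem in \eqref{h0}
(Lemma \ref{embed}) and deduce the lower bound (Theorem \ref{lower} and
Corollary \ref{variants}). In Section 4 we construct a test that attains it
(Theorem \ref{upper}), and in Section 5 we discuss the consequences. The proofs
are collected in the Appendix.

\head{2. A BINARY EXAMPLE}

We regard PMVs as functions on $\mathbb Z$ and denote by $\bm e_v$ the point mass
at $v$. Let $k=2h$ and $p=1/(4h)$. Let $v_0\in\{0,1\}^k$ consist of $h$ zeros
followed by $h$ ones, and let $v_1$ be its complement. Draw independent
$B,B'\sim\Bin(h,p)$, put $a=\E\min(B,B')/h$, and modify $v_0$ as follows.
\begin{itemize}
\item If $B>B'$, flip $B-B'$ of the first $h$ coordinates, chosen uniformly.
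\item If $B<B'$, flip $B'-B$ of the last $h$ coordinates, chosen uniformly.
\item If $B=B'$, flip all coordinates with probability $a/\Prob(B=B')$, and none
otherwise.
\end{itemize}
The last step is well defined because $a\leq1/4$ and
$\Prob(B=B')\geq(1-p)^{2h}\geq1/2$. Call the resulting law $P_0$, and set
$P_t=(1-t)P_0+t\bm e_{v_1}$.

\begin{proposition}[A sub-independent law with an influential atom]\label{binary}
The law $P_0$ is sub-independent. For $0\leq t\leq1/(12h)$, the law $P_t$
satisfies
\[
z(h)-x(h)\geq ht/15\qquad\text{and}\qquad\chi^2(P_t\,\|\,P_0)\leq25ht^2,
\]
where $\chi^2(\cdot\,\|\,\cdot)$ is the chi-square divergence.
\end{proposition}

Consider now the statistic
$\bm S_n=\sqrt n\,(\hat x_{1n}\ast\cdots\ast\hat x_{kn}-\hat z_n)$, in which all
empirical PMVs are computed from the same $n$ vectors. Let
$\Sigma(z)=\operatorname{diag}(z)-zz'$, and let $x_{(i)}$ be the convolution of
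all marginals except $x_i$.

\begin{proposition}[Limiting covariance under sub-independence]\label{cov}
If $P$ is sub-independent, then $\bm S_n$ converges in distribution to a centered
normal vector whose covariance $\Gamma$ is given, for $f\in\mathbb R^{s+1}$, by
\begin{equation}\label{gamma}
f'\Gamma f=\Var_P\Big(\sum_{i=1}^kf_i(X_i)-f(S)\Big),\qquad
f_i(j)=\sum_uf(u)\,x_{(i)}(u-j).
\end{equation}
The rank of $\Gamma$ is at most $s-1$, and
$\Gamma\preceq(1+\sqrt k)^2\,\Sigma(z)$ in the positive semidefinite order. A
factor of order $k$ is necessary here, since $\Gamma_{hh}\geq h/5625$ for $P=P_0$.
\end{proposition}

Corollary 3 of Prevedello and Duffy (2020) states that this covariance has rank
$s$ and equals $\Sigma(z)-\Psi$, for a positive semidefinite matrix $\Psi$. By
Proposition \ref{cov}, the rank is always smaller. The formula is right for
independent variables. However, it implies $\Gamma_{hh}\leq1/4$, so it fails for
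$P_0$ when $k$ is large, although all the $x_i$ and $z$ have full support as that
corollary requires. Its proof treats the empirical marginals as uncorrelated,
which \eqref{h0} does not imply. The next section shows that the resulting loss
cannot be avoided by choosing another statistic.

\head{3. LOWER BOUND ON THE SAMPLE SIZE}

The main construction converts two unknown PMVs into a joint law that is
sub-independent exactly when they are equal. One of the two enters only about once
in $k$ observations.

\begin{lemma}[Embedding of a two-sample problem]\label{embed}
Let $h\geq1$, $r\geq2$ and $k=5(h+2)$. There is a randomized procedure that, given
access to independent draws from any PMVs $\nu,\nu'$ on $\{0,\ldots,r-1\}$,
outputs a vector in $\{0,\ldots,r\}^k$ whose law $P_{\nu,\nu'}$ satisfies
\[
\delta(P_{\nu,\nu})=0\qquad\text{and}\qquad
\delta(P_{\nu,\nu'})\geq\TV(\nu,\nu')/36 .
\]
On average it uses at most $2/(7h)$ draws from $\nu$ and at most $1/7$ draws from
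$\nu'$.
\end{lemma}

The output has three groups of coordinates. The $h$ \emph{hidden} coordinates are
zero except on a rare event, when they all equal one draw from $\nu$. Two
\emph{mask} coordinates give the sum the residue modulo $r$ that it would have
with independent hidden coordinates built from $\nu'$, while keeping fixed
marginals. The remaining \emph{carry} coordinates take values in $\{0,r\}$ and
correct the quotient. They are exchangeable, so their marginals are determined by
the mean of their sum. An exceptional event, on which the carries might overflow,
is treated separately.

We combine this with the lower bound for the two-sample problem. Its two parts are
due to Paninski (2008) and to Bhattacharya and Valiant (2015). The latter theorem
is stated with a restriction on the separation that we cannot assume, so we
include a proof based on the same kind of instance.

\begin{lemma}[Two samples of unequal size]\label{two}
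There are absolute constants $r_0,\gamma_0>0$ with the following property. Let
$r\geq r_0$, $0<\gamma\leq\gamma_0$ and $N\leq N'$. Suppose that a test, given $N$
draws from $\nu$ and $N'$ draws from $\nu'$, separates $\nu=\nu'$ from
$\TV(\nu,\nu')\geq\gamma$ for all PMVs on $r$ points, with both error
probabilities at most $2/5$. Then
\[
N\gtrsim\sqrt r/\gamma^2\qquad\text{and}\qquad N^2N'\gtrsim r^2/\gamma^4 .
\]
\end{lemma}

Lemma \ref{embed} allows us to take $N$ of order $n/k$ and $N'$ of order $n$.

\begin{theorem}[Lower bound for every test]\label{lower}
There is an absolute constant $\eps_0>0$ such that, for all $k\geq2$, $r\geq1$ and
$0<\eps\leq\eps_0$,
\[
n^*(k,r,\eps)\gtrsim\frac{k\sqrt r}{\eps^2}+\frac{(kr)^{2/3}}{\eps^{4/3}} .
\]
\end{theorem}

The linear dependence on $k$ survives several changes to the problem. The third
change below corresponds to the use of the convolution statistic as a test of
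independence, as suggested by Prevedello and Duffy.

\begin{corollary}[Variants of the problem]\label{variants}
Let $k\geq2$ and $r\geq1$, let $\eps>0$ be below a suitable absolute constant, and
require both error probabilities to be at most $1/3$.
\begin{enumerate}
\item[(i)] The bound of Theorem \ref{lower} holds even if every cell of
$\{0,\ldots,r\}^k$ is known to have positive probability.
\item[(ii)] For arbitrary real-valued variables, with the Kolmogorov distance in
place of total variation, the minimax sample size is of order $k/\eps^2$.
\item[(iii)] Separating mutual independence from $\delta(P)\geq\eps$ on
$\{0,\ldots,r\}^k$ requires $n\gtrsim k/\eps$.
\end{enumerate}
\end{corollary}

\head{4. A TEST THAT ATTAINS THE BOUND}

Divide a batch of $km$ observed vectors into $k$ groups of size $m$, and keep only
coordinate $i$ from group $i$. The result is a \emph{decoupled sample} of mutually
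independent variables $X_{ij}\sim x_i$, for $i\leq k$ and $j\leq m$. Let $\hat x$
be the convolution of its $k$ empirical PMVs. This is the convolution statistic of
Prevedello and Duffy for separately observed variables.

The behavior of $\hat x$ depends on the steps that the summands can take. With
$X_i'$ an independent copy of $X_i$, define for $d=1,\ldots,r$
\[
\Lambda(d)=\sum_{i=1}^k\Prob(|X_i-X_i'|=d),
\]
and put
\[
M=\sum_{d=1}^r\Lambda(d),\qquad\Lambda_*=\max_d\Lambda(d),\qquad
\rho=\frac{1+\Lambda_*}{(1+M)^{3/2}} .
\]

\begin{lemma}[Variance of the convolution statistic]\label{var}
For $m\geq2$ we have $\E\hat x=x$ and, for every function $f$ and every $u$,
\begin{equation}\label{varbounds}
\Var\sum_vf(v)\hat x(v)\leq\frac1m\sum_vf(v)^2x(v),\qquad
\Var\hat x(u)\lesssim\frac{\rho\,x(u)}m .
\end{equation}
\end{lemma}

The factor $\rho$ comes from the concentration argument of Hal\'asz (1977), and it
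is smallest when no step dominates. When a step $d$ does dominate, $x$ is instead
spread along progressions of difference $d$. Given $d$ and a positive integer
$\ell$, define
\[
Af(u)=\frac1\ell\sum_{|j|<\ell}f(u+jd).
\]

\begin{lemma}[Domination by a local average]\label{smooth}
If $\ell^2\leq6(1+\Lambda(d))$, then there is a function $b$ such that
$0\leq b\leq x$, $\sum_ub(u)\leq24/\ell^2$, and $x-b\lesssim Ax$ pointwise.
\end{lemma}

The proof extracts a binomial component from the sum, as in McDonald (1979).
Related periodic structure underlies the learning and testing of sums of
independent integer variables (Daskalakis et al., 2013; Diakonikolas et al., 2016;
Canonne et al., 2017). In those problems only the sum is observed.

The test uses seven independent batches of $km$ vectors.

\emph{Step 1.} From two batches, form decoupled samples $(X_{ij})$ and
$(X'_{ij})$. Let $\hat\Lambda(d)$ be the number of pairs $(i,j)$ with
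$|X_{ij}-X'_{ij}|=d$, divided by $m$, and let
$\hat M=\sum_{d=1}^r\hat\Lambda(d)$. Fix $d\in\{1,\ldots,r\}$ maximizing
$\hat\Lambda$, and set
\[
\ell=\Big\lceil\sqrt{1+\hat\Lambda(d)}\,\Big\rceil,\quad
L=r\sqrt{1+\hat M},\quad\hat\mu=\sum_{i=1}^kX_{i1},\quad
q(u)=1+\frac{(u-\hat\mu)^2}{L^2}.
\]

\emph{Step 2.} Let $\hat z_0$ be the empirical PMV of the $km$ sums in the third
batch. For $u\in\mathbb Z$, define $w(u)=w_0(u)+\hat z_0(u)+\tilde z_0(u)$, where
\[
w_0(u)=\frac1L\Big(\eps+\frac1{q(u)}\Big),\qquad
\tilde z_0(u)=\frac1\ell\sum_{j\in\mathbb Z}e^{-|j|/\ell}\,\hat z_0(u+jd).
\]

\emph{Step 3.} From two further batches, compute the decoupled convolution
statistics $\hat x^{(1)},\hat x^{(2)}$. From the last two, compute the empirical
PMVs $\hat z^{(1)},\hat z^{(2)}$ of the sums. Set
\[
T=\sum_{u=0}^s
\frac{\big(\hat x^{(1)}(u)-\hat z^{(1)}(u)\big)
\big(\hat x^{(2)}(u)-\hat z^{(2)}(u)\big)}{w(u)} .
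\]

The term $\hat z_0$ in the weights is a version of the flattening method of
Diakonikolas and Kane (2016), which discounts cells of large probability. The term
$\tilde z_0$ lets each observation discount about $\ell$ cells. Since $\ell$ is of
order $\sqrt{1+\Lambda_*}$, this gain compensates for the dependence of $\rho$ on
$\Lambda_*$.

\begin{theorem}[Matching upper bound]\label{upper}
There are absolute constants $\kappa,K>0$ with the following property. Let
$k\geq2$, $r\geq1$, $0<\eps\leq1$, and suppose that
\begin{equation}\label{mcond}
m^2\geq Kr/\eps^4\qquad\text{and}\qquad km^3\geq Kr^2/\eps^4 .
\end{equation}
Then the test that rejects when $T\geq\kappa\eps^2$ separates $\delta(P)=0$ from
$\delta(P)\geq\eps$ with both error probabilities at most $1/3$.
\end{theorem}

For the least $m$ satisfying \eqref{mcond}, the total $7km$ has the order of the
bound in Theorem \ref{lower}. This proves \eqref{main}.

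\head{5. DISCUSSION}

Restricting attention to the sum does avoid the exponential cost in $k$ of testing
independence in a $k$-way table (Diakonikolas and Kane, 2016). The saving is
smaller than a count of parameters suggests, because the marginals must be
estimated from vectors with unknown dependence. When $r\leq k^2/\eps^4$, the first
term of \eqref{main} dominates. The cost is then the same as that of testing the
goodness-of-fit of each marginal on a separate sample. In the worst case,
estimating the convolution from a single coordinate of each vector loses only a
constant factor.

The constants have not been optimized, and the test of Section 4 would need
calibration before practical use. We have treated a common range $r$ only. The
optimal sample size for unequal ranges remains open, as does the exact order in
Corollary \ref{variants}(iii).

\head{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

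Bhattacharya, B. B. and Valiant, G. (2015). Testing closeness with unequal sized
samples. arXiv:1504.04599.

Canonne, C. L., Diakonikolas, I. and Stewart, A. (2017). Fourier-based testing for
families of distributions. arXiv:1706.05738.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal
algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}.

Daskalakis, C., Diakonikolas, I., O'Donnell, R., Servedio, R. A. and Tan, L.-Y.
(2013). Learning sums of independent integer random variables. \emph{Proc. FOCS}.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of
discrete distributions. \emph{Proc. FOCS}. arXiv:1601.05557.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2016). Optimal learning via the
Fourier transform for sums of independent integer random variables.
\emph{Proc. COLT}. arXiv:1505.00662.

Durairajan, T. M. (1979). A classroom note on sub-independence.
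\emph{Gujarat Statist. Rev.} 6.

Ebrahimi, N., Hamedani, G. G., Soofi, E. S. and Volkmer, H. (2010). A class of
models for uncorrelated random variables. \emph{J. Multivariate Anal.} 101.

Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial
number theory and probability. \emph{Period. Math. Hungar.} 8.

Hamedani, G. G. (2013). Sub-independence: an expository perspective.
\emph{Comm. Statist. Theory Methods} 42.

Macbeath, A. M. (1953). On measure of sum sets II. The sum-theorem for the torus.
\emph{Proc. Cambridge Philos. Soc.} 49.

McDonald, D. R. (1979). On local limit theorem for integer-valued random
variables. \emph{Theory Probab. Appl.} 24.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely
sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54.

Prevedello, G. and Duffy, K. R. (2020). Discrete convolution statistic for
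hypothesis testing. arXiv:2008.13657. Statements are cited from this version.

Schennach, S. M. (2019). Convolution without independence.
\emph{J. Econometrics} 211.

Yin, C. (2026). Quantifying dependence between random vectors: a new index with
applications. arXiv:2605.16970.\par}

\head{APPENDIX}

We repeatedly use the standard inequality
\begin{equation}\label{tensor}
4\TV(Q_1^{\otimes n},Q_0^{\otimes n})^2\leq\big(1+\chi^2(Q_1\,\|\,Q_0)\big)^n-1,
\end{equation}
and the fact that the two error probabilities of a test between two laws add up to
at least one minus their total variation distance.

\begin{proof}[Proof of Proposition \ref{binary}]
Under $P_0$, each coordinate is flipped with probability
$\E(B-B')_+/h+a=\E B/h=p$. The convolution of the marginals is therefore the law
of $h+B-B'$. By construction $S=h+B-B'$, so $P_0$ is sub-independent. Moreover,
\[
P_0(v_1)=a\geq\frac{\Prob(B\geq1)^2}h\geq\frac{(1-e^{-1/4})^2}h\geq\frac1{25h},
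\]
and hence $\chi^2(P_t\,\|\,P_0)=t^2(1/a-1)\leq25ht^2$.

Under $P_t$, each coordinate is flipped with probability
$p_t=p+t(1-p)\leq1/(3h)$. Fourier inversion gives $x(h)=F(p_t(1-p_t))$, where
\[
F(y)=\int_0^1\big(1-2y(1-\cos2\pi\omega)\big)^h\,d\omega .
\]
For $0\leq y\leq\min(1/4,1/(3h))$,
\begin{equation}\label{Fprime}
F'(y)\leq-2h(1-4y)^{h-1}\leq-2he^{-2}.
\end{equation}
The last step is clear for $h=1$. For $h\geq2$ it follows from
$(h-1)\log(1-\frac4{3h})\geq-\frac{4(h-1)}{3h-4}\geq-2$. The derivative of
$p_t(1-p_t)$ in $t$ is $(1-2p_t)(1-p)\geq1/4$. Thus $x(h)$ has derivative at most
$-h/(2e^2)\leq-h/15$. Since $v_1$ has sum $h$, the value $z(h)$ is nondecreasing
in $t$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cov}]
The map $P\mapsto f'(x-z)$ is polynomial. Its derivative in the direction
$\bm e_v-P$ is $g(v)-\E_Pg$, where $g(X)=\sum_if_i(X_i)-f(S)$. The delta method
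gives \eqref{gamma}. For $f(u)=1$ and for $f(u)=u$ the function $g$ is constant,
so the kernel of $\Gamma$ has dimension at least two.

Under the product of the marginals, $f_i(X_i)=\E[f(S)\mid X_i]$. After centering,
these are projections of $f(S)$ on mutually orthogonal subspaces. Bessel's
inequality gives
\[
\sum_i\Var f_i(X_i)\leq f'\Sigma(x)f=f'\Sigma(z)f.
\]
The left side depends only on the marginals, so it is the same under $P$. The
triangle and Cauchy--Schwarz inequalities now give
$\Var_Pg\leq(\sqrt k+1)^2f'\Sigma(z)f$.

For $P=P_0$, let $f$ be the indicator of $h$. Proposition \ref{binary} gives
$g(v_1)-\E g\leq-h/15$, so $\Gamma_{hh}\geq a(h/15)^2\geq h/5625$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{embed}]
Define $p$ by $(1-p)^h=7/8$, so that $1/8\leq hp\leq\log(8/7)\leq1/7$. Take the
following mutually independent variables:
\begin{itemize}
\item $\xi_i\sim\operatorname{Bernoulli}(p)$, $V_i\sim\nu$ and $V_i'\sim\nu'$, for
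$i=1,\ldots,h$;
\item $\eta_1,\eta_2\sim\operatorname{Bernoulli}(1/3)$, and $U_1,U_2,U_3$ uniform
on $\{0,\ldots,r-1\}$;
\item $B\sim\Bin(4(h+2),1/2)$.
\end{itemize}
Let $G=\{h+2\leq B\leq3(h+2)\}$. By Chebyshev's inequality,
$\Prob(G^c)\leq1/(h+2)\leq1/3$.

\emph{Construction.} The output consists of $H_1,\ldots,H_h$, $W_1,W_2$ and
$4(h+2)$ carry coordinates. A uniformly chosen set of $\tilde B$ carry coordinates
equal $r$, and the others equal $0$.

On $G^c$, set $H_i=\xi_iV_i$, $W_j=\eta_jU_j$ and $\tilde B=B$.

On $G$, set $H_1=\cdots=H_h=\xi_1V_1$ and
\[
Y=\sum_{i=1}^h\xi_iV_i'+\eta_1U_1+\eta_2U_2-h\xi_1V_1 .
\]
Choose the masks by the following rule, with residues in $\{0,\ldots,r-1\}$.
\begin{enumerate}
\item[(a)] If $\eta_1+\eta_2\geq1$, a fair coin selects one mask to equal
$Y\bmod r$. The other equals $0$.
\item[(b)] If $\eta_1=\eta_2=0$ and some $\xi_i=1$, set $W_1=U_3$ and
$W_2=(Y-U_3)\bmod r$.
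\item[(c)] Otherwise $Y=0$, and we set $W_1=W_2=0$.
\end{enumerate}
In every case $(Y-W_1-W_2)/r$ is an integer of absolute value at most $h+2$. We
may therefore set $\tilde B=B+(Y-W_1-W_2)/r$, which lies in $[0,4(h+2)]$.

The sum of all coordinates is
\begin{equation}\label{sum}
S=\eta_1U_1+\eta_2U_2+rB+
\begin{cases}\sum_i\xi_iV_i'&\text{on }G,\\ \sum_i\xi_iV_i&\text{on }G^c.\end{cases}
\end{equation}

\emph{Marginals.} The event $G$ depends only on $B$. Conditionally on $G$, and
also on $G^c$, each $H_i$ has PMV $y_\nu=(1-p)\bm e_0+p\nu$. Given $G$, case (a)
has probability $5/9$, and in that case $Y\bmod r$ is uniform. Case (b) has
probability $(4/9)(1/8)=1/18$, and in that case each mask is uniform. So each mask
is a uniform variable with probability $5/18+1/18=1/3$, and zero otherwise. Its
PMV is thus the PMV $y$ of $\eta_1U_1$, as it is on $G^c$.

\emph{The case $\nu=\nu'$.} The preceding paragraph gives
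$\E[Y-W_1-W_2\mid G]=0$, so $\E\tilde B=\E B$. Each carry coordinate therefore
equals $r$ with probability $1/2$. The convolution of all marginals is then the
law of $\sum_i\xi_iV_i+\eta_1U_1+\eta_2U_2+rB$. By \eqref{sum}, this is the law of
$S$.

\emph{Separation.} Reduce all variables modulo $r$. This does not increase total
variation, and it removes the carry coordinates. With convolutions taken in
$\mathbb Z/r\mathbb Z$, the image of $x-z$ is
\[
\Prob(G)\;y\ast y\ast(y_\nu^{\ast h}-y_{\nu'}^{\ast h})
=\tfrac49\,\Prob(G)\,(y_\nu^{\ast h}-y_{\nu'}^{\ast h}),
\]
because convolution with the uniform law annihilates functions of sum zero. Next,
\[
y_\nu^{\ast h}-y_{\nu'}^{\ast h}=hp\,(\nu-\nu')\ast\zeta,\qquad
\zeta=\frac1h\sum_{j=0}^{h-1}y_\nu^{\ast j}\ast y_{\nu'}^{\ast(h-1-j)} .
\]
The PMV $\zeta$ has mass at least $7/8$ at zero, so
$\|(\nu-\nu')\ast\zeta\|_1\geq\frac34\|\nu-\nu'\|_1$. Altogether,
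\[
\delta(P_{\nu,\nu'})\geq\tfrac49\cdot\tfrac23\cdot\tfrac18\cdot\tfrac34\,
\TV(\nu,\nu')=\TV(\nu,\nu')/36 .
\]

\emph{Number of draws.} The variable $V_i'$ is needed only if $\xi_i=1$, which
gives at most $hp\leq1/7$ draws on average. The variable $V_i$ is needed only if
$\xi_i=1$ and, in addition, $i=1$ or $G^c$ occurs. This gives at most
$p+hp/(h+2)\leq2/(7h)$ draws on average.
\end{proof}

\begin{proof}[Proof of Lemma \ref{two}]
We have $N\geq1$, since otherwise the data do not depend on $\nu$. Put
$\lambda=1000N/r$, $\lambda'=1000N'/r$ and $\eta=808\gamma$, and choose $\gamma_0$
so that $\eta\leq1/2$.

Fix $\alpha\in[0,1/2]$. Independently for each point $u$, draw a uniform sign
$\sigma_u$, and call $u$ heavy with probability $\alpha$ and light otherwise. At
heavy points set $\mu(u)=\mu'(u)=1/(\alpha r)$. At light points set $\mu'(u)=1/r$,
with $\mu(u)=1/r$ under the null and $\mu(u)=(1+\sigma_u\eta)/r$ under the
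alternative. Let $\nu=\mu/\|\mu\|_1$ and $\nu'=\mu'/\|\mu'\|_1$.

If $r_0$ is large, then with probability at least $0.98$ the heavy mass is at most
$100$ and there are at least $r/8$ light points of each sign. On this event both
total masses are at least $1/8$, and $\|\mu'\|_1\leq101$. Under the alternative,
if $\|\mu\|_1\leq\|\mu'\|_1$, then $\nu-\nu'\geq\eta/(101r)$ at the light points of
positive sign. Otherwise $\nu'-\nu\geq\eta/(101r)$ at those of negative sign. In
both cases $\TV(\nu,\nu')\geq\gamma$.

At each point, observe independent Poisson counts with means $\lambda r\mu(u)$ and
$\lambda'r\mu'(u)$. On the event above, these amount to Poisson numbers of draws
from $\nu$ and $\nu'$, with means at least $125N$ and $125N'$. By Chebyshev's
inequality they suffice to run the test with probability at least $0.98$. We
obtain a test between the two unconditional laws of the counts, with errors at
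most $0.44$. These laws are products $Q_0^{\otimes r}$ and $Q_1^{\otimes r}$, so
\eqref{tensor} gives
\begin{equation}\label{cell}
r\log\big(1+\chi^2(Q_1\,\|\,Q_0)\big)\gtrsim1 .
\end{equation}
At a light point with counts $(a,b)$, the likelihood ratio is $1+g(a)$, where
\[
g(a)=\tfrac12(1+\eta)^ae^{-\eta\lambda}+\tfrac12(1-\eta)^ae^{\eta\lambda}-1 .
\]
For $\alpha=0$, the Poisson generating function gives
$1+\chi^2=\cosh(\eta^2\lambda)\leq e^{\eta^4\lambda^2/2}$. With \eqref{cell} this
proves $N\gtrsim\sqrt r/\gamma^2$.

If $\lambda'>1/2$, then $N'\gtrsim r$ and the second claim follows from the first.
Otherwise take $\alpha=\lambda'$, and recall that $\lambda\leq\lambda'$. Writing
$\pi_\lambda$ for the Poisson PMV, we have
\begin{align*}
Q_0(a,b)&=(1-\alpha)\pi_\lambda(a)\pi_{\lambda'}(b)
+\lambda'\pi_{\lambda/\lambda'}(a)\pi_1(b),\\
Q_1(a,b)-Q_0(a,b)&=(1-\alpha)\pi_\lambda(a)\pi_{\lambda'}(b)\,g(a).
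\end{align*}
Taylor's theorem for $t\mapsto(1+t)^ae^{-t\lambda}$ on $[-1/2,1/2]$ gives
$|g(a)|\lesssim\eta^2\lambda^{2-a}$ for $a\leq1$, and $|g(a)|\lesssim\eta^22^a$
for $a\geq2$. Bound $Q_0$ from below by its first term when $a\leq1$, and by its
second term when $a\geq2$. Then
\[
\chi^2(Q_1\,\|\,Q_0)\lesssim\eta^4\lambda^3+\frac{\eta^4}{\lambda'}
\sum_{a\geq2}\frac{(4\lambda\lambda')^a}{a!}\sum_{b\geq0}\frac{(\lambda')^{2b}}{b!}
\lesssim\eta^4\lambda^2\lambda' .
\]
Now \eqref{cell} gives $N^2N'\gtrsim r^2/\gamma^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Appending coordinates equal to zero does not change $\delta(P)$. Hence $n^*$ is
nondecreasing in $k$, and it is clearly nondecreasing in $r$. Fix a valid test
with $n$ observations, and take $\eps_0=\min(1/180,\gamma_0/36)$.

Apply Proposition \ref{binary} with $h=\lfloor k/2\rfloor$ and $t=15\eps/h$. Then
$\delta(P_t)\geq\eps$ and $\chi^2(P_t\,\|\,P_0)\lesssim\eps^2/k$. By
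\eqref{tensor}, $n\gtrsim k/\eps^2$. This proves the theorem when $r<2r_0+2$, so
assume $r\geq2r_0+2$.

Suppose that $k<15$, and let $\nu,\nu'$ be PMVs on
$\{0,\ldots,\lfloor r/2\rfloor\}$. Let $X_2$ be a fair bit, let $V\sim\nu$ if
$X_2=0$ and $V\sim\nu'$ if $X_2=1$, and put $X_1=2V$. The sum determines
$(X_1,X_2)$, and direct calculation gives $\delta=\TV(\nu,\nu')/2$.
Lemma \ref{two} with $N=N'=n$ and $\gamma=2\eps$ gives the claim.

Suppose that $k\geq15$, and put $h=\lfloor k/5\rfloor-2\geq k/20$. Run the
procedure of Lemma \ref{embed} $n$ times, using $N=\lfloor20n/h\rfloor$ draws from
$\nu$ and $N'=20n$ draws from $\nu'$, and apply the test to the output. By
Markov's inequality the draws run out with probability at most $1/70+1/140$. We
thus separate $\nu=\nu'$ from $\TV(\nu,\nu')\geq36\eps$ with errors below $2/5$.
Lemma \ref{two} gives $n/k\gtrsim\sqrt r/\eps^2$ and
$n^3/k^2\gtrsim r^2/\eps^4$, as required.
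\end{proof}

\begin{proof}[Proof of Corollary \ref{variants}]
(i) Given $P$ and $t\in(0,1)$, let $x_i^t$ be the mixture of $x_i$ and the uniform
law on $\{0,\ldots,r\}$ with weights $1-t/k$ and $t/k$. Put
\[
P^t=(1-t)\Big(P-\bigotimes_ix_i\Big)+\bigotimes_ix_i^t .
\]
Since $(1-t/k)^k\geq1-t$, this is a strictly positive probability law. Its
marginals are the $x_i^t$, and $\delta(P^t)=(1-t)\delta(P)$. Letting $t\to0$, we
see that a test valid for positive laws at separation $\eps$ is valid for all laws
at separation $2\eps$.

(ii) The Kolmogorov distance is at least $|z(h)-x(h)|/2$, so
Proposition \ref{binary} with $t=30\eps/h$ gives the lower bound. Conversely,
$(k+1)m$ vectors yield $m$ independent draws from each of the two laws being
compared. By the Dvoretzky--Kiefer--Wolfowitz inequality, $m\asymp\eps^{-2}$
suffices.

(iii) Let $h=\lfloor k/2\rfloor$ and $t=15\eps/h$. Compare the product law
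$\bm e_{v_0}$ with $(1-t)\bm e_{v_0}+t\bm e_{v_1}$. For the latter, $z(h)=1$,
while \eqref{Fprime} gives $x(h)=F(t(1-t))\leq1-\eps$. The laws of the two samples
are within $nt$ in total variation, so $nt\geq1/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var}]
Permute each of the $k$ samples uniformly and independently, and add the entries
in equal positions. This gives $m$ independent draws from $x$. The conditional
expectation of their empirical PMV, given the data, is $\hat x$. Unbiasedness and
the first bound in \eqref{varbounds} follow. The same argument applies to any
subset $I$ of the variables. We write $x_I$, $\hat x_I$, $\Lambda_I$ and $M_I$ for
the corresponding quantities.

Let $\varphi_i(\omega)=\E e^{2\pi\mathrm i\omega X_i}$ for
$\omega\in\mathbb R/\mathbb Z$, and define
\[
D_I(\omega)=\sum_{i\in I}\big(1-|\varphi_i(\omega)|^2\big)
=2\sum_{d=1}^r\Lambda_I(d)\sin^2(\pi d\omega).
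\]
Following Hal\'asz, we first show that
\begin{equation}\label{halasz}
\rho_I:=\int_0^1e^{-D_I(\omega)/4}\,d\omega\lesssim
\frac{1+\Lambda_*}{(1+M_I)^{3/2}} .
\end{equation}
We may assume $M_I\geq1$. Let $E_t=\{D_I\leq t\}$, and denote Lebesgue measure by
$|\cdot|$. The function $D_I$ has mean $M_I$ and variance
$\frac12\sum_d\Lambda_I(d)^2\leq\Lambda_*M_I/2$. Hence $|E_{M_I/2}|<1$ and, by
Chebyshev's inequality, $|E_{M_I/2}|\leq2\Lambda_*/M_I$.

Since $\sqrt{D_I}$ is subadditive, the $j$-fold sumset of $E_t$ lies in
$E_{j^2t}$. Nonempty closed subsets of the circle satisfy
$|E+E'|\geq\min(1,|E|+|E'|)$ (Raikov's inequality; see Macbeath, 1953). For
$0<t\leq M_I/2$, the choice $j=\lfloor\sqrt{M_I/(2t)}\rfloor$ therefore gives
\[
|E_t|\leq|E_{M_I/2}|/j\lesssim\Lambda_*\sqrt t\,M_I^{-3/2}.
\]
Thus $\rho_I=\frac14\int_0^\infty e^{-t/4}|E_t|\,dt\lesssim
\Lambda_*M_I^{-3/2}+e^{-M_I/8}$, which proves \eqref{halasz}.

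Next, choose independent uniform indices $\tau_i,\tau_i'\in\{1,\ldots,m\}$. Then
$\E\hat x_I(v)^2$ is the probability that $\sum_{i\in I}X_{i\tau_i}$ and
$\sum_{i\in I}X_{i\tau_i'}$ both equal $v$. Given the indices, the first sum has
PMV $x_I$. Given also its summands, the second is a constant plus a sum of fresh
variables indexed by $R=\{i\in I:\tau_i\neq\tau_i'\}$. By Fourier inversion, its
point masses are at most $\int\prod_{i\in R}|\varphi_i|$. Averaging over $R$ gives
\[
\E\hat x_I(v)^2\leq x_I(v)\int_0^1\prod_{i\in I}
\Big(\frac1m+\Big(1-\frac1m\Big)|\varphi_i|\Big)\,d\omega\leq\rho_I\,x_I(v),
\]
where we used $m\geq2$ and $1-|\varphi_i|\geq(1-|\varphi_i|^2)/2$.

Each variable contributes at most $1$ to $M$. We can therefore partition the
variables into $I$ and $J$ with $M_I,M_J\geq(M-1)/2$, and then
$\rho_I,\rho_J\lesssim\rho$. Since $\hat x=\hat x_I\ast\hat x_J$, the first bound
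in \eqref{varbounds}, applied to $\hat x_J$, gives
\[
\E\Var\big(\hat x(u)\mid\hat x_I\big)\leq
\frac1m\sum_vx_J(u-v)\,\E\hat x_I(v)^2\leq\frac{\rho_I\,x(u)}m .
\]
The same holds with $I$ and $J$ exchanged. By the Efron--Stein inequality,
$\Var\hat x(u)$ is at most the sum of these two expected conditional variances.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Generate a draw from $x$ by taking two independent draws from each $x_i$,
selecting one of them with a fair coin, and adding the selections. Let $N$ be the
number of pairs whose two values differ by $d$. Then $\E N=\Lambda(d)$ and
$\Var N\leq\Lambda(d)$. By Chebyshev's inequality, the event
$\mathcal B=\{N+1<(1+\Lambda(d))/2\}$ has probability at most
$4/(1+\Lambda(d))\leq24/\ell^2$. Let $b(u)$ be the probability that $\mathcal B$
occurs and the sum equals $u$.

Condition on all the pairs, and on the coins of the pairs not counted by $N$. The
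sum is then a constant plus $d$ times a $\Bin(N,1/2)$ variable, whose PMV we call
$\beta$. For integers $j\leq N/2$ and $0\leq t\leq\sqrt N/2$ we have
$\beta(j+t)\gtrsim\beta(j)$. Indeed, $\beta$ is nondecreasing up to $N/2$, and by
Stirling's formula it is within a constant factor of its maximum on
$[N/2,N/2+\sqrt N/2]$.

Outside $\mathcal B$ we have $N+1\geq\ell^2/12$. The number of such $t$ with
$t<\ell$ is then $\min(\ell,\lfloor\sqrt N/2\rfloor+1)\gtrsim\ell$. Using symmetry
for $j>N/2$, we obtain $\beta(j)\lesssim\ell^{-1}\sum_{|t|<\ell}\beta(j+t)$ for
every $j$. Averaging over the conditioning gives $x-b\lesssim A(x-b)\leq Ax$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
None of the implied constants below depends on $K$. Sums are over $u\in\mathbb Z$
unless stated otherwise.

\emph{The preliminary estimates.} Each of $m\hat\Lambda(1),\ldots,m\hat\Lambda(r)$
and $m\hat M$ is a sum of independent indicators. By Bernstein's inequality, with
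probability at least $1-2(r+1)e^{-m/10}$, all the ratios
$(1+\hat\Lambda(j))/(1+\Lambda(j))$ and $(1+\hat M)/(1+M)$ lie in $[1/2,3/2]$.
Since $m\geq\sqrt{Kr}$, this probability is at least $0.99$ for large $K$. The
variance of the law $x$ is $\sigma^2=\frac12\sum_jj^2\Lambda(j)\leq r^2M/2$, and
$|\hat\mu-\E S|\leq10\sigma$ with probability at least $0.99$.

Fix an outcome of Step 1 for which both events hold. Then
$(1+\Lambda_*)/2\leq\ell^2\leq6(1+\Lambda(d))$, so Lemma \ref{smooth} applies.
Also $L^2\asymp r^2(1+M)$, $\Lambda_*\leq M$ and $\hat M\leq k$. Consequently
\begin{equation}\label{scales}
\rho L\lesssim r,\qquad\frac{\rho L^2}\ell\lesssim r^2,\qquad
\max(r,\sigma)\leq L\leq kr,\qquad\ell d\leq2L .
\end{equation}
Bernstein's inequality for the law $x$, together with $|\hat\mu-\E S|\leq10L$,
gives $\sum xq^4\lesssim1$. Since $\ell d\leq2L$, we have $q(u+jd)\asymp q(u)$ for
$|j|<\ell$. It follows that
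\begin{equation}\label{moments}
\sum(Ax)q^2\lesssim1,\qquad
\sum bq^2\leq\Big(\sum b\Big)^{1/2}\Big(\sum xq^4\Big)^{1/2}\lesssim\frac1\ell .
\end{equation}

\emph{The weights.} We have $Aw_0\lesssim w_0$, $A\hat z_0\leq e\tilde z_0$ and
$A\tilde z_0\leq2e\tilde z_0$. Therefore $Aw\lesssim w$. Put $\Delta=x-z$ and
$\theta=\sum\Delta^2/w$. By Cauchy--Schwarz,
$(A|\Delta|)^2\leq(Aw)\,A(\Delta^2/w)\lesssim w\,A(\Delta^2/w)$. Since
$w\geq\eps/L$,
\begin{equation}\label{deltaterms}
\sum\frac{\Delta^2+(A|\Delta|)^2}{w^2}\lesssim\frac{L\theta}\eps .
\end{equation}

Let $Y\geq0$ have mean $a$ and variance at most $\beta a$. Splitting on the event
$Y\geq a/2$ and using Chebyshev's inequality gives, for $c>0$,
\[
\E\frac a{(c+Y)^2}\leq\frac1{2c}+\frac{4\beta}{c^2}.
\]
We apply this with $c=w_0(u)\geq1/(Lq(u))$. For $Y=\hat z_0(u)$ we may take
$\beta=1/(km)$. For $Y=A\hat z_0(u)$ we may take $\beta=1/(km\ell)$, because
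$km\ell Y$ is binomial. In both cases $w(u)\gtrsim c+Y$. So, pointwise and with
expectation over the third batch,
\[
\E\frac z{w^2}\lesssim Lq+\frac{L^2q^2}{km},\qquad
\E\frac{Az}{w^2}\lesssim Lq+\frac{L^2q^2}{km\ell}.
\]
By \eqref{moments} and Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{cross}
\sum\frac{xz}{w^2}\lesssim L+\frac{L^2}{km},\qquad
\sum\frac{(Ax)(Az)+bz}{w^2}\lesssim L+\frac{L^2}{km\ell}.
\end{equation}
Fix an outcome of Step 2 for which \eqref{cross} holds. Nonnegative numbers
satisfy $a^2\leq2ac+(a-c)_+^2$. Since $b\leq x$, this gives
\[
z^2\leq2xz+\Delta^2,\qquad b^2\leq2bz+\Delta^2,\qquad
(Ax)^2\leq2(Ax)(Az)+(A|\Delta|)^2 .
\]
Lemma \ref{smooth} gives $x^2\lesssim(Ax)^2+b^2$. With \eqref{deltaterms} and
\eqref{cross}, we conclude that
\begin{equation}\label{flat}
\sum\frac{x^2}{w^2}\lesssim L+\frac{L^2}{km\ell}+\frac{L\theta}\eps,\qquad
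\sum\frac{z^2}{w^2}\lesssim L+\frac{L^2}{km}+\frac{L\theta}\eps .
\end{equation}

\emph{The variance of $T$.} Let $C_x$ and $C_z$ be the covariance matrices of
$\hat x^{(1)}/\sqrt w$ and $\hat z^{(1)}/\sqrt w$. By Lemma \ref{var},
\[
C_x\preceq\operatorname{diag}\Big(\frac x{mw}\Big),\qquad
(C_x)_{uu}\lesssim\frac{\rho\,x(u)}{m\,w(u)},
\]
and the multinomial covariance satisfies
$C_z\preceq\operatorname{diag}(z/(kmw))$. If $0\preceq C\preceq D$, then
$\tr C^2\leq\tr CD$. Using \eqref{flat}, \eqref{scales} and then \eqref{mcond},
\begin{align*}
\tr C_x^2+\tr C_z^2
&\lesssim\frac\rho{m^2}\sum\frac{x^2}{w^2}+\frac1{k^2m^2}\sum\frac{z^2}{w^2}\\
&\lesssim\frac r{m^2}+\frac{r^2}{km^3}+\frac{r\theta}{m^2\eps}
\lesssim\frac{(\eps^2+\theta)^2}K .
\end{align*}
The statistic $T$ is the inner product of two independent vectors, each with mean
$v=\Delta/\sqrt w$ and covariance $C=C_x+C_z$. Hence $\E T=\|v\|_2^2=\theta$ and,
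for $K\geq1$,
\begin{equation}\label{varT}
\Var T=\tr C^2+2v'Cv\leq\tr C^2+2\theta\sqrt{\tr C^2}
\lesssim\frac{(\eps^2+\theta)^2}{\sqrt K}.
\end{equation}

\emph{The mean of $T$.} If $\delta(P)=0$, then $\theta=0$. Suppose that
$\delta(P)\geq\eps$, so that $\sum\Delta_+\geq\eps$. Since $\sum xq\lesssim1$,
there is an absolute constant $c_1$ such that $x$ has mass at most $\eps/2$
outside $J=\{u:q(u)\leq c_1/\eps\}$. As $\Delta_+\leq x$, we get
$\sum_J|\Delta|\geq\eps/2$. The set $J$ has $\lesssim L/\sqrt\eps$ elements, and
$\sum1/q\lesssim L$, $\sum\hat z_0=1$ and $\sum\tilde z_0\leq3$. Hence
$\sum_Jw\lesssim1$. By Cauchy--Schwarz,
\[
\theta\geq\frac{\big(\sum_J|\Delta|\big)^2}{\sum_Jw}\geq2\kappa\eps^2
\]
for an absolute constant $\kappa>0$, which we use in the definition of the test.

Under either hypothesis, an error requires $|T-\theta|\gtrsim\eps^2+\theta$. By
\eqref{varT} and Chebyshev's inequality, its conditional probability is at most
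$1/4$ when $K$ is large. The excluded outcomes of Steps 1 and 2 have total
probability at most $0.04$, so both error probabilities are below $1/3$.
\end{proof}

\end{document}
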